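\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title[Metrization of powers of the Kullback-Leibler divergence]{Metrization of powers of the Kullback-Leibler divergence on multivariate location-scale families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A power of the Kullback-Leibler divergence can be a metric on a statistical model only if the divergence is symmetric there, as it is on the Cauchy family.
Under a mild growth condition on the log-density, we characterize the location-scale families on $\R^n$, with a scalar scale parameter, that have this symmetry. They are given by the solutions of an anisotropic Liouville equation.
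We show that every origin-symmetric star body $K$ gives such a family, whose density decays like $\|x\|_K^{-2n}$.
On this family all sufficiently small powers of the divergence are metrics, and no power above $1/2$ is.
The square root is a Hilbert space metric exactly when $K$ embeds in $L_0$. This holds for every norm in dimension at most three and fails for some norm in each higher dimension.
Among the families given by star bodies in dimension $n\ge2$, only the affine images of the hyperbolic Poisson kernel make every $f$-divergence symmetric.
\end{abstract}

\section{Introduction}

The Kullback-Leibler divergence (KLD) is the basic measure of discrepancy in statistics, but it is not a distance. The usual remedy is to change the divergence. For instance, the Jensen-Shannon divergence has a square root which is a metric (\cite{ES}), and Okamura \cite{Okamura} proved that the exponent $1/2$ cannot be increased. One may instead keep the KLD and ask on which models a power of it is already a metric. The first obstruction is asymmetry.

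The univariate Cauchy family is the standard model without this obstruction. Chyzak and Nielsen \cite{CN} found that the KLD is symmetric on it, and the same is true of all $f$-divergences (\cite{NO,Verdu}). Nielsen and Okamura \cite{NO} showed that the square root of the KLD embeds this family isometrically in a Hilbert space, while powers above $1/2$ are not metrics (\cite{Okamura}). Conditions for symmetry on location-scale families were studied in \cite{Nielsen}, and \cite[Remark 4]{NO} asks whether the symmetry of all $f$-divergences singles out the Cauchy family on the line.

In higher dimensions, the symmetry fails for the usual multivariate Cauchy distributions with varying scale matrices (\cite{NO}). It holds for the hyperbolic Poisson kernel $c_n(1+|x|^2)^{-n}$, which is the stereographic image of the spherical Cauchy model (\cite{KM,SH}), and hence for products of such kernels. In these examples any two members of the family are exchanged by a transformation of the sample space. This suggests that the metrization of the KLD is a rare accident of group invariance.

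We show that it is not. For densities $p$ on $\R^n$ satisfying a growth condition, which we call tameness, the KLD is symmetric on the location-scale family of $p$ if and only if
\begin{equation}\label{eq:L}
\log p=c-2n\,N*p
\end{equation}
for a constant $c$ and an even distribution $N$ with $N(tx)=N(x)+\log t$ (Theorem \ref{thm:sym}). The square root of the KLD is a Hilbert space metric if and only if $N$ is, up to a constant, an average of the functions $\log|\langle x,u\rangle|$ (Theorem \ref{thm:hilb}).

Our main result, Theorem \ref{thm:main}, states that $N=\log\|\cdot\|_K$ occurs for \emph{every} origin-symmetric star body $K$, and that small powers of the KLD are metrics on each of the resulting families. The body is the limiting shape of the level sets of $p$. So for $n\ge2$ these families form an infinite-dimensional collection. The Hilbert space criterion becomes the condition that $K$ embeds in $L_0$, a notion of Kalton, Koldobsky, Yaskin and Yaskina \cite{KKYY}. Finally, for $n\ge 2$ such a family makes all $f$-divergences symmetric only if it is an affine image of the Poisson family (Theorem \ref{thm:rigid}). Thus the other families do not owe their symmetry to exchanging transformations.

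Eq.~\eqref{eq:L} is the Euler-Lagrange equation of a logarithmic Hardy-Littlewood-Sobolev functional. For the Euclidean norm its minimizers were found by Carlen and Loss \cite{CL} and Beckner \cite{Beckner}. The kernel $\log\|\cdot\|_K$ appears in Cai's affine version of their inequality \cite{Cai}. Conformal invariance is not available for general $K$, so we construct minimizers by a direct estimate, using the concentration function as in the method of Lions \cite{Lions}. The passage from symmetry to \eqref{eq:L} uses the argument behind Wiener's Tauberian theorem.

\section{Framework}

Logarithms are natural, and $C$ denotes constants which may change from line to line. We write $\ell(x):=\log(1+|x|)$ and $\check g(x):=g(-x)$. The Fourier transform is $\hat g(\xi):=\int e^{-i\langle x,\xi\rangle}g(x)\,dx$.

For a probability density $p$ on $\R^n$, let
\[ p_{a,b}(x):=a^{-n}p\Big(\frac{x-b}{a}\Big),\qquad p_a:=p_{a,0},\qquad \F(p):=\{p_{a,b}:a>0,\ b\in\R^n\}. \]
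Different parameters give different densities. The KLD is
\[ D(P:Q):=\int P\log\frac PQ\,dx, \]
and it is invariant under a common affine change of variables. We call $\sqrt D$ \emph{Hilbertian} on $\F(p)$ if it is a metric and the resulting space embeds isometrically in a Hilbert space. By Schoenberg's theorem \cite{Schoenberg}, for symmetric $D$ this means that $\sum_{i,j}c_ic_jD(P_i:P_j)\le0$ whenever $P_i\in\F(p)$ and the real numbers $c_i$ have sum $0$.

A \emph{weight} is a function $w:\R^n\to[1,\infty)$ which is nondecreasing as a function of $|x|$ and satisfies $w(2x)\le C_0w(x)$. It grows at most polynomially, and $w(x+y)\le C_0w(x)w(y)$. Hence $L^1_w$, with the norm $\|g\|_w:=C_0\int|g|w$, is a Banach algebra under convolution. We write $f=O(w)$ if $f/w\in L^\infty(\R^n)$. In that case $f*g$ is continuous for $g\in L^1_w$, and
\begin{equation}\label{eq:module}
|f*g|\le\|f/w\|_\infty\|g\|_w\,w.
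\end{equation}

We call $p$ \emph{tame} if $\log p=O(w)$ and $p\in L^1_w$ for some weight $w$, which we then fix. Normal, Laplace, logistic and Student densities are tame, and so are products of Cauchy densities. For tame $p$ the KLD is finite on $\F(p)$. Integrating $p\ge e^{-Cw}$ over balls shows that $\ell=O(w)$. By dominated convergence and the continuity of translations in $L^1_w$,
\begin{equation}\label{eq:approx}
g*p_a\to g\quad\text{and}\quad g*\check p_a\to g\quad\text{in $L^1_w$ as $a\to0$},\qquad g\in L^1_w.
\end{equation}

Let $\B$ be the space of Schwartz functions with compactly supported Fourier transform. A \emph{gauge} of a tame density $p$ is a real, even, tempered distribution $N$ such that
\begin{enumerate}
\item $N(t\,\cdot)=N+\log t$ for all $t>0$;
\item there is $c\in\R$ such that, for all $\chi\in\B$, we have $N*\chi=O(w)$ and $(\log p)*\chi=c\int\chi-2n\,(N*\chi)*p$.
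\end{enumerate}
Condition (2) is the meaning of \eqref{eq:L}. We can make $c=0$ by adding a constant to $N$.

An \emph{origin-symmetric star body} is a set $K=\{x:\|x\|_K\le1\}$, where $\|\cdot\|_K$ is continuous, positive away from $0$, and satisfies $\|tx\|_K=|t|\|x\|_K$ for $t\in\R$. For $N=\log\|\cdot\|_K$, Fubini's theorem shows that (2) is equivalent to \eqref{eq:L} holding almost everywhere.

\section{Symmetry and Hilbert space embeddings}

\begin{Thm}\label{thm:sym}
Let $p$ be a tame density on $\R^n$. Then the KLD is symmetric on $\F(p)$ if and only if $p$ has a gauge. The gauge is unique up to an additive constant.
\end{Thm}

\begin{proof}
Let $h:=-\int p\log p$ and
\[ N_a(x):=\log a-\frac1{2n}\log p\Big(\frac xa\Big). \]
Then $N_a=O(w)$ and $-\log p_{a,b}=2nN_a(\cdot-b)-n\log a$. The entropy of $p_{a,b}$ is $h+n\log a$. Hence
\begin{equation}\label{eq:KL}
D(p_{a,b}:p_{a',b'})=2n\,(N_{a'}*\check p_a)(b-b')-n\log(aa')-h.
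\end{equation}
So the KLD is symmetric if and only if
\begin{equation}\label{eq:sym}
\check N_a*p_{a'}=N_{a'}*\check p_a,\qquad a,a'>0.
\end{equation}

Suppose that $N$ is a gauge with $c=0$. We apply (2) to $a^n\chi(a\,\cdot)$ and use (1) to obtain
\begin{equation}\label{eq:scaled}
N_a*\chi=(N*\chi)*p_a,\qquad\chi\in\B,\ a>0.
\end{equation}
Since $N$ is even, we also have $\check N_a*\chi=(N*\chi)*\check p_a$. Thus both sides of \eqref{eq:sym}, convolved with $\chi$, equal $(N*\chi)*\check p_a*p_{a'}$. As $\B$ is dense in the Schwartz space, \eqref{eq:sym} follows. Moreover, \eqref{eq:scaled} gives $N_a*\chi\to N*\chi$ pointwise as $a\to0$, which proves uniqueness.

Conversely, assume \eqref{eq:sym}. Let $\chi\in\B$, and take $\chi_1\in\B$ with $\hat\chi_1=1$ on the support of $\hat\chi$. By \eqref{eq:approx}, we can choose $a'$ so small that $k:=\chi_1-\chi_1*p_{a'}$ satisfies $\|k\|_w<1$. Let
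\[ \psi:=\chi+\chi*k+\chi*k*k+\cdots\in L^1_w. \]
On the support of $\hat\chi$ we have $1-\hat k=\hat p_{a'}$, so $p_{a'}*\psi=\chi$. By \eqref{eq:sym}, \eqref{eq:approx} and \eqref{eq:module},
\begin{equation}\label{eq:conv}
\check N_a*\chi=N_{a'}*(\check p_a*\psi)\longrightarrow N_{a'}*\psi\qquad(a\to0),
\end{equation}
and the convergence is uniform after division by $w$.

In particular, $\int N_a\chi$ converges for every $\chi\in\B$. Thus $\hat N_a$ converges to a distribution $T$ on $\R^n$. Since $N_a(tx)=N_{a/t}(x)+\log t$, the distribution $T$ is homogeneous of degree $-n$ away from the origin. It is therefore tempered (\cite[Section 7.1]{Hormander}), and $T=\hat N$ for a real tempered distribution $N$ satisfying (1). The limit in \eqref{eq:conv} is $\check N*\chi$, which is consequently $O(w)$.

Now let $a'>0$ be arbitrary. We convolve \eqref{eq:sym} with $\chi$ and let $a\to0$. This gives
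\[ (\check N*\chi)*p_{a'}=N_{a'}*\chi. \]
Letting $a'\to0$, we obtain $\check N*\chi=N*\chi$, so $N$ is even. Taking $a'=1$, we obtain (2) with $c=0$.
\end{proof}

For a finite measure $\mu$ on the unit sphere $S^{n-1}$, let
\[ N_\mu(x):=\int_{S^{n-1}}\log|\langle x,u\rangle|\,\mu(du). \]
This function is integrable against $(1+|x|)^{-n-1}dx$.

\begin{Thm}\label{thm:hilb}
Let $p$ be a tame density with gauge $N$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sqrt D$ is Hilbertian on $\F(p)$.
\item[(b)] $\hat N\le0$ on $\R^n\setminus\{0\}$.
\item[(c)] $N-N_\mu$ is constant for some even probability measure $\mu$.
\end{enumerate}
\end{Thm}

\begin{proof}
We assume that $c=0$.

(a) $\Rightarrow$ (b). By \eqref{eq:KL}, the continuous function $\Phi_a:=N_a*\check p_a$ gives a conditionally negative definite kernel $\Phi_a(b-b')$. Hence $(\Phi_a*\chi*\check\chi)(0)\le0$ for real $\chi\in\B$ with $\int\chi=0$. By \eqref{eq:scaled}, the left side equals $((N*\chi*\check\chi)*p_a*\check p_a)(0)$. Letting $a\to0$, we obtain $\langle\hat N,|\hat\chi|^2\rangle\le0$. Every even nonnegative $g\in C_c^\infty(\R^n\setminus\{0\})$ is a limit of such functions $|\hat\chi|^2$. Indeed, take $\hat\chi=\eta\sqrt{g+\varepsilon}$, where $\eta\in C_c^\infty(\R^n\setminus\{0\})$ is real, even and equal to $1$ on the support of $g$. Since $\hat N$ is even, (b) follows.

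(b) $\Rightarrow$ (c). On $\R^n\setminus\{0\}$, the distribution $\nu:=-(2\pi)^{-n}\hat N$ is an even positive measure which is invariant under dilations. So $\nu=r^{-1}dr\,\mu(du)$ in polar coordinates, with $\mu$ finite and even. For a real Schwartz function $G$ on $\R$ with integral $0$, we have $\int G(t)\log|t|\,dt=-\int_0^\infty\operatorname{Re}\hat G(r)\,r^{-1}dr$. Applying this to one-dimensional marginals, we obtain
\begin{equation}\label{eq:Nmu}
\int N_\mu\,g=-\int\operatorname{Re}\hat g\,d\nu
\end{equation}
for real Schwartz functions $g$ on $\R^n$ with integral $0$. Thus the Fourier transform of $N-N_\mu$ is supported at $0$, and $N-N_\mu$ is a polynomial. A dilation by $t$ adds $(1-\mu(S^{n-1}))\log t$ to it. Hence it is constant and $\mu(S^{n-1})=1$.

(c) $\Rightarrow$ (a). Let $\nu:=r^{-1}dr\,\mu(du)$. Take a real $\chi\in\B$ with $\int\chi=1$, and let $\Psi:=N*\chi*\check\chi$. Then $\Psi=O(w)$, and \eqref{eq:Nmu} gives
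\[ \Psi(x)-\Psi(0)=\int(1-\cos\langle x,\xi\rangle)\,|\hat\chi(\xi)|^2\,\nu(d\xi). \]
Let $\sigma:=\sum_ic_ip_{a_i,b_i}$ with $\sum_ic_i=0$. By \eqref{eq:scaled} and Fubini's theorem,
\begin{align*}
\sum_{i,j}c_ic_j\,(N_{a_j}*\check p_{a_i}*\chi*\check\chi)(b_i-b_j)
&=\iint\Psi(x-y)\sigma(x)\sigma(y)\,dx\,dy\\
&=-\int|\hat\sigma|^2|\hat\chi|^2\,d\nu\le0.
\end{align*}
We replace $\chi$ by $\varepsilon^{-n}\chi(\cdot/\varepsilon)$ and let $\varepsilon\to0$. By \eqref{eq:KL}, the left side tends to $(2n)^{-1}\sum_{i,j}c_ic_jD(p_{a_i,b_i}:p_{a_j,b_j})$.
\end{proof}

\begin{Rem}\label{rem:examples}
The Poisson kernel has gauge $\log|x|$. The product of $n$ standard Cauchy densities has gauge $n^{-1}\sum_i\log|x_i|$, which does not come from a star body if $n\ge2$. For $n=1$, the only possible gauge is $\log|x|$, up to a constant. Then \eqref{eq:L} gives $(-\Delta)^{1/2}\log p=2\pi p$, whose solutions are the Cauchy densities by \cite{DMR}.
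\end{Rem}

\section{Metrization on the families given by star bodies}

Following \cite{KKYY}, a star body $K$ \emph{embeds in $L_0$} if $\log\|\cdot\|_K-N_\mu$ is constant for some probability measure $\mu$. We use three results from that paper. This property is equivalent to the Fourier transform of $\log\|\cdot\|_K$ being nonpositive away from the origin. Every origin-symmetric convex body of dimension at most $3$ has it. In every dimension $n\ge4$, some origin-symmetric convex body does not have it.

We can now state the main theorem.

\begin{Thm}\label{thm:main}
Let $K\subset\R^n$ be an origin-symmetric star body. Then there is a tame density with gauge $\log\|\cdot\|_K$. Every such density $p$ has the following properties.
\begin{enumerate}
\item[(i)] It has a positive continuous version, and $\|x\|_K^{2n}p(x)$ converges to a positive constant as $|x|\to\infty$.
\item[(ii)] There is $\gamma_0>0$ such that $D^\gamma$ is a metric on $\F(p)$ for $0<\gamma\le\gamma_0$.
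\item[(iii)] $D^\gamma$ is not a metric on $\F(p)$ for $\gamma>1/2$.
\item[(iv)] $\sqrt D$ is Hilbertian on $\F(p)$ if and only if $K$ embeds in $L_0$.
\end{enumerate}
In particular, $\sqrt D$ is Hilbertian if $K$ is convex and $n\le3$. For each $n\ge4$ there is a convex $K$ for which it is not.
\end{Thm}

In this section $N:=\log\|\cdot\|_K$. The function $N(x)-\log|x|$ is bounded. Let $\A$ be the set of probability densities for which
\[ H(p):=\int p\log^+p\quad\text{and}\quad L(p):=\int p\,\ell \]
are finite. Let $Q_p(\delta):=\sup_x\int_{|y-x|<\delta}p(y)\,dy$, and write $\log^-t:=\log^+(1/t)$.

We use Young's inequality $uv\le u\log u-u+e^v$ twice. With $u=p(y)$ and $v=\frac{5n}6\log^-|x-y|$, it gives, for $0<\delta\le1$,
\begin{equation}\label{eq:Y1}
n\int_{|y-x|<\delta}\log^-|x-y|\,p(y)\,dy\le\frac65\int_{|y-x|<\delta}p\log^+p\,dy+C\delta^{n/6}.
\end{equation}
Integrating against $p(x)\,dx$, we obtain
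\begin{equation}\label{eq:Y2}
n\iint_{|y-x|<\delta}\log^-|x-y|\,p(x)p(y)\,dx\,dy\le\frac65Q_p(\delta)H(p)+C\delta^{n/6}.
\end{equation}
With $v=-\frac{7n}6\ell$, it gives
\begin{equation}\label{eq:Y3}
p\log^-p\le\frac{7n}6\,\ell\,p+(1+|x|)^{-7n/6}.
\end{equation}
Consequently, both integrals in
\[ \E(p):=\int p\log p+n\iint N(x-y)p(x)p(y)\,dx\,dy \]
converge absolutely for $p\in\A$. We note that $\E(p_{a,b})=\E(p)$.

\begin{Prop}\label{prop:min}
The functional $\E$ attains its minimum on $\A$, and every minimizer satisfies \eqref{eq:L} almost everywhere.
\end{Prop}

\begin{proof}
The function $Q_p$ is continuous and increases from $0$ to $1$, and the supremum defining it is attained. After a translation and a dilation, we may therefore assume that
\begin{equation}\label{eq:norm}
\int_{|x|<1}p=Q_p(1)=\frac23.
\end{equation}
If $|y|<1$, then $\log^+|x-y|\ge\ell(x)-\log3$. For $R\ge1$, let $B_R$ be the ball of radius $R$ about $0$. By considering pairs with one point in $B_1$ and the other outside $B_R$, we obtain
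\begin{equation}\label{eq:far}
\iint_{(B_R\times B_R)^c}\log^+|x-y|\,p(x)p(y)\,dx\,dy\ge\frac43\int_{B_R^c}(\ell-\log3)\,p.
\end{equation}
Now \eqref{eq:Y2} with $\delta=1$, \eqref{eq:Y3}, and \eqref{eq:far} with $R=1$ yield
\[ \E(p)\ge H(p)-\frac{7n}6L(p)+\frac{4n}3L(p)-\frac45H(p)-C=\frac15H(p)+\frac n6L(p)-C. \]

Hence $\inf\E$ is finite, and $H$ and $L$ are bounded along a minimizing sequence $(p^{(k)})$ satisfying \eqref{eq:norm}. This sequence is tight and uniformly integrable. By the Dunford-Pettis theorem, we may assume that it converges weakly in $L^1$ to a density $p$. By lower semicontinuity, $p\in\A$.

Define $\E_R$ by restricting the two integrals in $\E$ to $B_R$ and $B_R\times B_R$. We claim that
\[ \E_R(p)\le\liminf_k\E_R(p^{(k)}). \]
The first integral is convex and weakly lower semicontinuous. The second converges if $N$ is cut off continuously near $0$. The part with $|x-y|<\delta$ is uniformly small as $\delta\to0$, by \eqref{eq:Y2} and because $\sup_kQ_{p^{(k)}}(\delta)\to0$. This proves the claim.

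We next bound $\E(p^{(k)})-\E_R(p^{(k)})$ from below. Here $o(1)$ refers to $R\to\infty$ and is uniform in $k$. By tightness, the bounded function $N-\log|\cdot|$ contributes $o(1)$. If $(x,y)\notin B_R\times B_R$ and $|x-y|<1$, then $|x|>R-1$. So the term $\log^-|x-y|$ also contributes $o(1)$, by \eqref{eq:Y1} and tightness. By \eqref{eq:Y3} and \eqref{eq:far},
\[ \E(p^{(k)})-\E_R(p^{(k)})\ge\Big(\frac{4n}3-\frac{7n}6\Big)\int_{B_R^c}\ell\,p^{(k)}-o(1)\ge-o(1). \]
Thus $\E_R(p)\le\inf\E+o(1)$. Letting $R\to\infty$, we see that $p$ is a minimizer.

Let $p$ be any minimizer and let $U:=N*p$, which is locally bounded by \eqref{eq:Y1}. Let $q$ be the uniform density on a bounded set of positive measure. We differentiate $\E((1-t)p+tq)$ at $t=0+$. The difference quotients of the first integral decrease to $\int(q-p)\log p\in[-\infty,\infty)$, by convexity and monotone convergence. Hence
\[ \int q\,(\log p+2nU)\ge c:=\int p\,(\log p+2nU). \]
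Since $q$ is arbitrary, $\log p+2nU\ge c$ almost everywhere. In particular $p>0$ almost everywhere. The mean of $\log p+2nU$ under $p$ is $c$, so equality holds almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p\in\A$ be any solution of \eqref{eq:L}, and let $U:=N*p$. This covers the minimizers of $\E$ and all tame densities with gauge $N$. Let $X$ be a random vector with density $p$.

We first prove existence and (i). By \eqref{eq:Y1}, the function $U(x)-E\log^+|x-X|$ is bounded. Therefore
\[ \Pr\big(|X|\le|x|/2\big)\log^+(|x|/2)-C\le U(x)\le\ell(x)+C. \]
The probability exceeds $3/4$ for large $|x|$, so $p\le C(1+|x|)^{-3n/2}$. It follows that $\Pr(|X|>r)\le Cr^{-n/2}$. Inserting this in the lower bound, we obtain
\begin{equation}\label{eq:tails}
|U-\ell|\le C,\qquad C^{-1}(1+|x|)^{-2n}\le p(x)\le C(1+|x|)^{-2n}.
\end{equation}
Thus $p$ is tame with weight $1+\ell$. Together with Proposition \ref{prop:min}, this proves existence.

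By \eqref{eq:tails}, the convolution $U$ is continuous, and we take $p=e^{c-2nU}$. Since $|N(x-y)-\ell(x)|\le C+\log^-|x-y|+\ell(y)$, we also have
\begin{equation}\label{eq:L2}
\sup_x\int|N(x-y)-\ell(x)|^2p(y)\,dy<\infty.
\end{equation}
For fixed $y$, we have $N(x-y)-N(x)\to0$ as $|x|\to\infty$. For $|x|\ge1$, these functions of $y$ are bounded in $L^2(p\,dy)$ by \eqref{eq:L2}. Hence $U(x)-N(x)\to0$, that is, $\|x\|_K^{2n}p(x)\to e^c$.

We now prove (ii). By Theorem \ref{thm:sym}, $D$ is symmetric. The key estimate is
\begin{equation}\label{eq:key}
\|\log(P/Q)\|_\infty\le C\big(\sqrt{D(P:Q)}+D(P:Q)\big),\qquad P,Q\in\F(p).
\end{equation}
By invariance, we may take $P=p_{a,b}$ and $Q=p$. Let $\Lambda:=\log\big((1+a+|b|)^2/a\big)$. We have
\[ \frac a{1+a+|b|}\le\frac{a+|x-b|}{1+|x|}\le1+a+|b|, \]
so \eqref{eq:tails} gives
\begin{equation}\label{eq:ratio}
\|\log(p_{a,b}/p)\|_\infty\le n\Lambda+C.
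\end{equation}
By the first bound in \eqref{eq:tails}, $E\log|X+z|\ge\ell(z)-C$ for all $z$. Taking $z=b/a$, we obtain $E\,\ell(aX+b)\ge\log(a+|b|)-C$. Since $\ell\ge0$, this implies $E\,\ell(aX+b)\ge\log(1+a+|b|)-C$. Hence
\[ D(p_{a,b}:p)\ge2n\,E\,\ell(aX+b)-n\log a-C\ge n\Lambda-C. \]
It follows that $\|\log(P/Q)\|_\infty\le D(P:Q)+C$. This proves \eqref{eq:key} when $D(P:Q)\ge1$.

If $D(P:Q)\le1$, the same inequality gives $p_{a,b}\le Cp$. By \eqref{eq:L},
\[ \log\frac{p_{a,b}(x)}{p(x)}=n\log a-2n\int\big(N(x-y)-\ell(x)\big)\big(p_{a,b}(y)-p(y)\big)\,dy. \]
By the Cauchy-Schwarz inequality and \eqref{eq:L2}, the integral is bounded in absolute value by
\[ C\,\|\sqrt{p_{a,b}}-\sqrt p\|_2\le C\sqrt{D(p_{a,b}:p)}. \]
The continuous function $\log(p_{a,b}/p)$ vanishes somewhere, so it is bounded by its oscillation. This completes the proof of \eqref{eq:key}.

Let $P,Q,R\in\F(p)$ be distinct, and put $s^2:=D(P:Q)$ and $t^2:=D(Q:R)$ with $s,t>0$. By symmetry, we may assume that $t\le s$. We have
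\[ D(P:R)=s^2+t^2+\int(P-Q)\log\frac QR. \]
By Pinsker's inequality, $\|P-Q\|_1\le\min(2,\sqrt2\,s)$. By \eqref{eq:key}, the integral is at most $C(\sqrt2\,st+2t^2)$. Thus $D(P:R)\le s^2(1+C_1t/s)$ for a constant $C_1\ge2$ depending only on $p$. For $0<\gamma\le1/C_1$, we conclude that
\[ D(P:R)^\gamma\le s^{2\gamma}\big(1+\gamma C_1t/s\big)\le s^{2\gamma}\big(1+(t/s)^{2\gamma}\big)=s^{2\gamma}+t^{2\gamma}. \]

We turn to (iii). For $|b|\le1$, let $\delta_b:=\|\log(p_{1,b}/p)\|_\infty$. By \eqref{eq:ratio}, $\delta_b$ is bounded, so $|p_{1,b}-p|\le C_2\delta_bp$. The function $N$ is locally integrable and uniformly continuous on $\{|x|\ge1\}$, and $p$ is bounded. Hence mollification gives a function $\widetilde N$ with bounded gradient such that
\[ \sup_x\big(|N-\widetilde N|*p\big)(x)\le\frac1{4nC_2}. \]
Since $\log(p_{1,b}/p)=-2nN*(p_{1,b}-p)$, we obtain
\[ \delta_b\le\frac12\delta_b+2n\|\nabla\widetilde N\|_\infty|b|. \]
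Therefore
\[ D(p_{1,b}:p)\le\int(p_{1,b}-p)\log\frac{p_{1,b}}p\le C_2\delta_b^2\le C|b|^2. \]
If $D^\gamma$ is a metric and $|b|=1$, then $0<D(p_{1,b}:p)^\gamma\le kD(p_{1,b/k}:p)^\gamma\le Ck^{1-2\gamma}$ for every positive integer $k$. This forces $\gamma\le1/2$.

Finally, (iv) and the last assertions follow from Theorem \ref{thm:hilb} and the results of \cite{KKYY} recalled above.
\end{proof}

\begin{Rem}
(i) Let $p$ be as in Theorem \ref{thm:main} and let $P,Q\in\F(p)$. Take independent random vectors $X,X'$ with density $P$ and $Y,Y'$ with density $Q$. Then \eqref{eq:KL} becomes
\[ D(P:Q)=n\,E\log\frac{\|X-Y\|_K^2}{\|X-X'\|_K\,\|Y-Y'\|_K}. \]
So the KLD is a logarithmic version of the energy distance (\cite{SR}), and it can be estimated from samples without evaluating a density.\\
(ii) By Theorem \ref{thm:main} (i), the family determines $K$ up to dilation. We do not know whether $K$ determines the family. When $K$ does not embed in $L_0$, we also do not know the largest exponent for which $D^\gamma$ is a metric.
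\end{Rem}

\section{Symmetry of $f$-divergences}

For a convex function $f$ on $(0,\infty)$ with $f(1)=0$, let $D_f(P:Q):=\int f(Q/P)\,P\,dx$. In contrast with Theorem \ref{thm:main}, requiring all of these to be symmetric leaves only one family, up to affine maps.

\begin{Thm}\label{thm:rigid}
Let $n\ge2$, and let $p$ be a tame density whose gauge is $\log\|\cdot\|_K$ for an origin-symmetric star body $K$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every $f$-divergence is symmetric on $\F(p)$.
\item[(b)] $\int P^\alpha Q^{1-\alpha}=\int Q^\alpha P^{1-\alpha}$ for all $P,Q\in\F(p)$ and $0<\alpha<1/2$.
\item[(c)] $p(x)=C\big(1+\langle S(x-x_0),x-x_0\rangle\big)^{-n}$ for a point $x_0$ and a positive definite matrix $S$.
\end{enumerate}
In particular, these conditions force $K$ to be an ellipsoid.
\end{Thm}

The proof uses two classical theorems. For $n\ge3$, every positive $C^2$ solution of $-\Delta v=v^{(n+2)/(n-2)}$ on $\R^n$ has the form $C(s^2+|x-x_0|^2)^{-(n-2)/2}$ (\cite{CGS}). Every $C^2$ solution of $-\Delta u=e^u$ on $\R^2$ with $\int e^u<\infty$ satisfies $e^u=C(s^2+|x-x_0|^2)^{-2}$ (\cite{ChenLi}).

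\begin{proof}
(c) $\Rightarrow$ (a). This is the known argument. After an affine change of variables, $p_{a,b}$ is the harmonic measure of the point $(b,a)$ of hyperbolic $(n+1)$-space. Any two points are exchanged by an isometry, whose boundary map exchanges the two measures.

(a) $\Rightarrow$ (b). Take $f(u)=1-u^\alpha$.

(b) $\Rightarrow$ (c). We dilate $K$ so that $\|x\|_K^{2n}p(x)\to1$, and write $\lambda:=2n\alpha$. For $P=p_{a,x}$ and $Q=p$, condition (b) reads
\[ \int\Big(a^{-2n}p\Big(\frac{y-x}a\Big)\Big)^\alpha p(y)^{1-\alpha}\,dy=\int p(x+az)^\alpha p(z)^{1-\alpha}\,dz. \]
By \eqref{eq:tails}, dominated convergence applies as $a\to0$. We obtain
\[ \int\|y-x\|_K^{-\lambda}\,p(y)^{1-\alpha}\,dy=m(\alpha)\,p(x)^\alpha,\qquad m(\alpha):=\int p^{1-\alpha}. \]
For $\varphi\in C_c^\infty(\R^n)$, let $I_\lambda\varphi:=\|\cdot\|_K^{-\lambda}*\varphi$. Then
\begin{equation}\label{eq:weak}
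\int(I_\lambda\varphi)\,p^{1-\alpha}=m(\alpha)\int\varphi\,p^\alpha,\qquad0<\lambda<n.
\end{equation}

We continue this identity in $\lambda$. Let $\varphi_2(y,z):=\frac12\big(\varphi(y+z)+\varphi(y-z)\big)-\varphi(y)$, and let $|K|$ be the volume of $K$. The formula
\[ I_\lambda\varphi(y)=\int_K\|z\|_K^{-\lambda}\varphi_2(y,z)\,dz+\int_{K^c}\|z\|_K^{-\lambda}\varphi(y+z)\,dz+\frac{n|K|}{n-\lambda}\,\varphi(y) \]
extends $I_\lambda\varphi$ holomorphically to the domain $\{0<\operatorname{Re}\lambda<n+2,\ \lambda\ne n\}$. There it is bounded by $C(1+|y|)^{-\operatorname{Re}\lambda}$, locally uniformly in $\lambda$. By \eqref{eq:tails}, the left side of \eqref{eq:weak} is holomorphic in this domain. We eliminate $m(\alpha)$ between the identities for two test functions and apply the identity theorem. It follows that \eqref{eq:weak} also holds for real $\lambda\in(n,n+2)$, with some real number $m(\alpha)$ independent of $\varphi$.

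For these $\lambda$ we have $\alpha<1$ and $I_\lambda\varphi(y)=\int\|z\|_K^{-\lambda}\varphi_2(y,z)\,dz$. In particular, $\int I_\lambda\varphi=0$. Hence $u_\alpha:=(p^{1-\alpha}-1)/(1-\alpha)$ satisfies
\begin{equation}\label{eq:weak2}
\int(I_\lambda\varphi)\,u_\alpha=\frac{m(\alpha)}{1-\alpha}\int\varphi\,p^\alpha.
\end{equation}
Let $\lambda\uparrow n+2$, so that $\alpha\uparrow\frac12+\frac1n$. By Taylor's formula,
\[ (n+2-\lambda)I_\lambda\varphi\to\sum_{i,j}A_{ij}\partial_i\partial_j\varphi,\qquad A_{ij}:=\frac12\int_{S^{n-1}}\|\omega\|_K^{-n-2}\,\omega_i\omega_j\,d\omega. \]
For $\lambda\ge n+1$, we have $|(n+2-\lambda)I_\lambda\varphi|\le C(1+|y|)^{-n-1}$ and $|u_\alpha|\le C(1+\ell)$. Let $u:=\lim u_\alpha$. This is $\log p$ if $n=2$, and an increasing affine function of $p^{(n-2)/(2n)}$ if $n\ge3$. Multiplying \eqref{eq:weak2} by $n+2-\lambda$ and passing to the limit, we obtain
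\[ \sum_{i,j}A_{ij}\partial_i\partial_ju=\kappa\,p^{1/2+1/n} \]
in the sense of distributions, for some $\kappa\in\R$.

The matrix $(A_{ij})$ is positive definite, and $p$ is positive and continuous. By elliptic regularity, $u$ is smooth. Since $u$ is nonconstant and attains its maximum, the strong maximum principle gives $\kappa<0$. After a linear change of variables and a rescaling, we arrive at one of the two equations recalled above, with $v=p^{(n-2)/(2n)}$ or $e^u=p$. Their classification gives (c). Finally, (c) and Theorem \ref{thm:main} (i) show that $K$ is an ellipsoid.
\end{proof}

\begin{Rem}
The assumption on the gauge in Theorem \ref{thm:rigid} cannot be dropped. The product of $n$ Cauchy densities is tame, and its family satisfies (a), because two members can be exchanged coordinate by coordinate. For $n\ge2$ it is not of the form (c).
\end{Rem}

\end{document}
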